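# The Exact Price of Batching in Online Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin et al. [2020] showed that an online active learner with a time-decreasing labeling rate can work with batches of $B$ labels, at the cost of a constant factor in its label bound and an additive term quasilinear in $B$. We determine the worst-case cost, including its leading constant. If the sequential label bound over $T$ examples is $n$, then the batch learner requests, up to lower-order terms, at most the number $m\ge n$ that solves
$$m\ln(m/n)=B\ln(T/B).$$
This holds for every labeling rate and every batch size. For learners whose request probabilities never increase, such as CAL, IWAL and ORIWAL, we also give a lossless conversion. On any i.i.d. or randomly ordered stream, it returns exactly the sequential hypothesis and requests at most $B\ln(eT/B)$ more labels in expectation. Finally, under mild growth conditions, we construct realizable binary classification problems on which CAL needs at most $n$ labels and every batch online learner needs $(1-o(1))m$.

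## 1 Introduction

An online active learner reads a stream of unlabeled examples and chooses which ones to have labeled. When annotation is done in bulk, no answer arrives until $B$ requests have accumulated. In the meantime the learner acts on stale information, and it buys labels that it would otherwise have skipped. We ask how many.

Amin et al. [2020] gave a general upper bound for learners whose request probability is bounded by a decreasing function $p$ of the time of the last update. For $p(t)=a+b/t$ and $B>\max\{16b,16,2\log T\}$, their Theorems 1 and 2 bound the number of labels by
$$8aT+B\log_2T+3B\log(1/\delta)+2B \tag{1}$$
with probability $1-2\delta$. They give a similar bound for $p(t)=a+b/\sqrt t$. Three questions remain. Can the constant-factor loss and the restrictions on $B$ be removed? Can the batch learner be compared with the labels that the sequential learner actually uses, rather than with an upper bound on them? And how much of the overhead is unavoidable?

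We answer all three. For $n>0$ and $g\ge0$, let $\Psi(n,g)$ be the unique $m\ge n$ with $m\ln(m/n)=g$. For $g>0$ it satisfies
$$n+g-\frac{g^2}{2n}\le\Psi(n,g)\le n+g,\qquad \frac{g}{\ln(1+g/n)}\le\Psi(n,g)\le\frac{2g}{\ln(1+g/n)}. \tag{2}$$

First, under the assumption of Amin et al. and for every $B$, the label complexity is at most $\Psi(S,B\ln(T/B))$ up to lower-order terms, where $S=\sum_{t<T}p(t)$ is the sequential bound (Theorem 1). In the case of (1), the term $8aT$ becomes $aT$, and the confidence term is no longer multiplied by $B$. The batching overhead becomes
$$O\Big(B+\frac{B\ln\min\{1/a,\,T\}}{\ln(2+B/b)}\Big),$$
which stays bounded in $T$ when $a>0$ (Theorem 2).

Second, every monotone learner can be batched without changing its output, and the same bound holds with its actual number of labels in place of $S$ (Theorem 3). This needs no labeling rate and no assumption on the hypothesis class or the noise.

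Third, no batch online learner can improve on $\Psi$ by any constant factor in the worst case (Theorem 4). In particular, an additive overhead of $O(B)$ is impossible in general.

After discussing related work, we describe the model in Section 2 and prove the upper bounds in Section 3. Section 4 applies them to standard algorithms, and Section 5 gives the lower bound. Proofs not given in the body appear in the appendix.

**Related Work:** The closest work is Amin et al. [2020], from which we take the model, the device of freezing the learner's state, and the labeling rate condition. Agarwal et al. [2013] analyze importance weighted active learning with delayed updates. Their delay is measured in stream examples, whereas a batch of $B$ requests spans more and more examples as requests become rare. Gentile et al. [2024] obtain an additive overhead of order $B\log T$ for their pool-based algorithms.

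The tradeoff between labels and rounds was studied by Yang and Carbonell [2013], who analyze a batch version of the CAL algorithm of Cohn et al. [1994]. Black et al. [2026] determine this tradeoff up to constant factors for box partitions of a finite pool. With $r=m/B$ rounds, our equation reads $m=n(T/B)^{1/r}$, and such $r$-th roots already appear in those works. What we add is that the relation holds between an arbitrary monotone learner and its batch version, with leading constant one, and that this constant is optimal.

Several of our tools are borrowed. Proposing with a stale state and then validating sequentially is the principle of optimistic concurrency control [Pan et al., 2013]. Joulani et al. [2013] feed buffered feedback to an unmodified learner to handle delays. The grid in the proof of Theorem 2 for $\alpha<1$ is the one used for batched bandits [Perchet et al., 2016]. The lower bound combines layers that are uncovered one per round, as in Balkanski and Singer [2018], with threshold secret sharing [Shamir, 1979] and pairwise independent hashing [Carter and Wegman, 1979].

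## 2 Batch Active Learning Framework

An online active learner $A$ consists of an initial state $\omega_0$ and two procedures. At step $t$ it sees $x_t$ and requests $y_t$ with probability $\texttt{Labeler}(\omega_{t-1},x_t)$. It then draws $\omega_t$ from $\texttt{Updater}(\omega_{t-1},x_t,\bar y_t)$, where $\bar y_t=y_t$ if the label was requested and $\bar y_t=\perp$ otherwise. Its output is a function of $\omega_T$.

A *batch online learner* with batch size $1\le B\le T$ also decides on each request when the example arrives. It receives the answers only when $B$ requests are pending or the stream ends. The conversion $A_B$ of Amin et al. holds the state of $A$ fixed between these moments, and applies the postponed updates when the answers arrive.

Let $Q_t\in\{0,1\}$ indicate a request at step $t$, and let $M=\sum_{t\le T}Q_t$. Set $\tau_0=0$, and let $\tau_r$ be the time of request number $rB$, or $T$ if there is no such request. Round $r$ is the interval $(\tau_{r-1},\tau_r]$, and $R=\min\{r:\tau_r=T\}$ is the number of rounds. For $t$ in round $r$, write $\sigma(t)=\tau_{r-1}$. The number $m_r$ of requests in round $r$ equals $B$ for $r<R$, and $M\le BR$.

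We write $\mathcal F_t$ for the history through step $t$, so that $\sigma(t)$ is $\mathcal F_{t-1}$-measurable. For $\delta\in(0,1)$, put
$$\ell=\ln(1/\delta),\qquad [s]_\delta=s+2\sqrt{s\ell}+\ell .$$

## 3 Label Complexity

### 3.1 Time-Decreasing Labeling Rate

**Definition 1.** *A batch online learner has labeling rate $p$ with failure probability $\delta_0$ if $p:[0,\infty)\to(0,1]$ is nonincreasing and the event*
$$\mathcal E=\big\{\mathbb P(Q_t=1\mid\mathcal F_{t-1})\le p(\sigma(t))\ \text{ for all }t\le T\big\}$$
*has probability at least $1-\delta_0$.*

This is Definition 1 of Amin et al., in the form used in their proofs, except that $p$ need not decrease strictly. Define
$$S(p)=\sum_{t=0}^{T-1}p(t),\qquad V(p)=\sum_{t=1}^T\Big(1-\frac{p(t)}{p(t-1)}\Big)\le\ln\frac1{p(T)} .$$
The inequality follows from $1-x\le\ln(1/x)$. The sum $S=S(p)$ is the label bound that the same rate gives without batching.

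### 3.2 Theoretical Analysis

The analysis rests on one observation: a round can waste many labels only if the rate falls sharply during it, and the total fall is limited. We first make this precise along each sample path. We then add concentration to obtain the main theorem, and finally evaluate it for polynomial rates.

**Step 1: Relating $M$ to a discounted count $U$.** Let $q_0\ge q_1\ge\dots\ge q_T\ge0$ be any sequence. With the convention $0/0=1$, define
$$u_t=\frac{q_{t-1}}{q_{\sigma(t)}},\qquad U=\sum_{t=1}^TQ_tu_t .$$

**Lemma 1.** *On every sample path,*
$$M-U\le\sum_{r=1}^Rm_r\Big(1-\frac{q_{\tau_r}}{q_{\tau_{r-1}}}\Big). \tag{3}$$
*Moreover, if $1\le k<R$, $q_{\tau_k}>0$ and $U\le n$, then*
$$kB\le\Psi\big(n,\,B\ln(q_0/q_{\tau_k})\big). \tag{4}$$

*Proof.* In round $r$ we have $u_t\ge q_{\tau_r}/q_{\tau_{r-1}}$, which gives (3). By the same bound and the AM–GM inequality,
$$n\ge B\sum_{r=1}^k\frac{q_{\tau_r}}{q_{\tau_{r-1}}}\ge kB\Big(\frac{q_{\tau_k}}{q_0}\Big)^{1/k}.$$
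Hence $kB\ln(kB/n)\le B\ln(q_0/q_{\tau_k})$, which implies (4). □

**Step 2: Relating $U$ to the sequential bound $S$.** We use two probabilistic facts, proved in Appendix A.2. The first is a standard inequality in the style of Freedman [1975]. The second shows that a batch cannot fill once the rate is far below $B/T$.

**Lemma 2.** *Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration $(\mathcal G_t)$. Let $X=\sum_tX_t$, and let $C=\sum_t\mathbb E[X_t\mid\mathcal G_{t-1}]$ be its compensator. For every fixed $s>0$,*
$$\mathbb P(C\le s,\ X>[s]_\delta)\le\delta,\qquad \mathbb P(X\le s,\ C>[s]_\delta)\le\delta .$$

**Lemma 3.** *Let $\eta=\frac{B}{eT}\delta^{1/B}$. With probability at least $1-\delta$, fewer than $B$ requests are made at steps $t$ with $\mathbb P(Q_t=1\mid\mathcal F_{t-1})\le\eta$.*

We can now state the main theorem. For its last part, let $\varphi(t)=t+B/(4p(t))$, and let $R^*$ be the least number of iterations of $\varphi$ that take $0$ to at least $T$.

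**Theorem 1.** *Suppose that a batch online learner has labeling rate $p$ with failure probability $\delta_0$. For every $1\le B\le T$ and $\delta\in(0,1)$:*

*(a) With probability at least $1-\delta_0-\delta$,*
$$M\le[S]_\delta+BV(p).$$

*(b) With probability at least $1-\delta_0-2\delta$,*
$$M\le BR\le\Psi([S]_\delta,G)+2B,\qquad\text{where}\quad G=\min\Big\{B\ln\frac1{p(T)},\ B\ln\frac{eT}B+\ell\Big\}.$$

*(c) With probability at least $1-\delta_0-\delta$,*
$$M\le BR\le BR^*+8\ell+\frac{8(R^*-1)}{e^{B/2}-1}.$$

*Proof.* Take $q_t=p(t)$ in Step 1. Since $u_t$ is $\mathcal F_{t-1}$-measurable, on $\mathcal E$ we have $\mathbb E[Q_tu_t\mid\mathcal F_{t-1}]\le p(t-1)$ for all $t$. By Lemma 2, with probability at least $1-\delta_0-\delta$, both $\mathcal E$ and $U\le[S]_\delta$ hold.

For (a), the inequality $1-\prod_ix_i\le\sum_i(1-x_i)$ for $x_i\in[0,1]$ bounds the right side of (3) by $BV(p)$.

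For (b), assume also the conclusion of Lemma 3. The claim is trivial if $R\le2$. Otherwise, round $R-1$ contains $B$ requests, each made with conditional probability at most $p(\tau_{R-2})$. Thus $p(\tau_{R-2})>\eta$. Since also $p(\tau_{R-2})\ge p(T)$, we get $B\ln(p(0)/p(\tau_{R-2}))\le G$. Now apply (4) with $k=R-2$.

Part (c) is proved in Appendix A.3. □

Part (b) is the bound that Section 5 shows to be exact. Part (c) allows a direct comparison with Theorem 1 of Amin et al., which assumes $B\ge2\ln T$ and gives $BR^*+3B\ell+2B$ with a value of $R^*$ at least as large as ours. Under their assumption and for $T\ge2$, the last term of (c) is at most $64/B$, because $R^*-1<4T/B$. Their excess $3B\ell+2B$ is therefore reduced to $8\ell+64/B$.

**Step 3: Behavior for polynomial rates.** Any nonincreasing $\tilde p$ with $p\le\tilde p\le1$ is also a labeling rate. A jump of any size adds at most $1$ to $V$. Applying Theorem 1(a) to a suitable step function above $p$ gives the next result, proved in Appendix A.4.

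**Theorem 2.** *In the setting of Theorem 1, let $p(t)=\min\{1,a+bt^{-\alpha}\}$ with $a\ge0$, $b\ge1$ and $\alpha\in(0,1]$. With probability at least $1-\delta_0-\delta$,*
$$M\le S+2\sqrt{S\ell}+2\ell+C_\alpha B\,\Gamma ,$$
*where $C_\alpha$ depends only on $\alpha$. For $\alpha=1$,*
$$S\le1+aT+b\ln(eT),\qquad \Gamma=1+\frac{\ln(1/p(T))}{\ln(2+B/b)} .$$
*For $\alpha<1$,*
$$S\le1+aT+\frac{bT^{1-\alpha}}{1-\alpha},\qquad \Gamma=1+\min\Big\{\ln\frac1{p(T)},\ \ln\ln(e+B)+\ln\Big(1+\frac{bT^{1-\alpha}}B\Big)\Big\}.$$

### 3.3 Lossless Batching

A labeling rate may greatly overestimate what a learner does on a given problem. In addition, $A_B$ may output a different hypothesis from $A$, so its accuracy needs a separate proof. Both difficulties disappear for the following learners.

**Definition 2.** *The learner $A$ is monotone if $\texttt{Labeler}(\omega',x)\le\texttt{Labeler}(\omega,x)$ for all $x$ whenever an update can take $\omega$ to $\omega'$.*

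We make the randomness of $A$ explicit. Let $\xi_t,\zeta_t$ be independent uniform variables on $[0,1]$, independent of the stream. The learner requests $y_t$ when $P_t:=\mathbf 1\{\xi_t<\texttt{Labeler}(\omega_{t-1},x_t)\}$ equals $1$, and it uses $\zeta_t$ as the seed of its update. Let $N=\sum_tP_t$.

**Algorithm 1: Freeze and Replay.** In each round $r$:

1. As each $x_t$ arrives, request $y_t$ if and only if $\xi_t<\texttt{Labeler}(\omega_{\tau_{r-1}},x_t)$.
2. When the answers arrive, run $A$ from state $\omega_{\tau_{r-1}}$ on the examples of the round, in order and with the same seeds. Give it $y_t$ if $P_t=1$, and $\perp$ otherwise.

Monotonicity gives $P_t\le Q_t$, so the replay has every label it needs. By induction, Algorithm 1 computes exactly the states of $A$.

The next theorem holds for exchangeable streams. These include i.i.d. streams and any fixed labeled dataset presented in random order.

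**Theorem 3.** *Let $A$ be monotone and let $(x_t,y_t)_{t\le T}$ be exchangeable. For every $1\le B\le T$, Algorithm 1 returns the same hypothesis as $A$. Moreover:*

*(a) $\mathbb E[M]\le\mathbb E[N]+B\ln(eT/B)$.*

*(b) With probability at least $1-\delta$, $\ M\le N+[B\ln(eT/B)]_\delta$.*

*(c) For every fixed $n>0$, with probability at least $1-\delta$,*
$$N\le n\quad\Longrightarrow\quad M\le\Psi\big([n]_\delta,\,B\ln(T/B)\big)+2B .$$

*Proof.* The records $(x_t,y_t,\xi_t,\zeta_t)$ are exchangeable, so an independent uniform shuffle does not change their law. After conditioning on the unshuffled list, we may assume that a fixed list of $T$ records arrives in uniformly random order. Let
$$q_t=\big|\{i>t:\ \xi_i<\texttt{Labeler}(\omega_t,x_i)\}\big|$$
count the unseen records that the state $\omega_t$ would request. Since the list is fixed, $q_t$ is determined by the first $t$ records. Monotonicity gives $T\ge q_0\ge\dots\ge q_T=0$, so Step 1 applies. Also,
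$$m_r\le\min\{B,q_{\tau_{r-1}}\}. \tag{5}$$

Let $\mathcal G_{t-1}$ be generated by the first $t-1$ records and $Q_t$, where $Q_{T+1}=0$. This is a filtration to which $P_t$ and $Q_t-P_t$ are adapted. Given $\mathcal G_{t-1}$ with $Q_t=1$, record $t$ is uniform among the unseen records that the frozen state would request. There are at most $q_{\sigma(t)}$ of these, and they include the $q_{t-1}$ records that $\omega_{t-1}$ would request. Therefore
$$\mathbb E[P_t\mid\mathcal G_{t-1}]\ge Q_tu_t . \tag{6}$$

By (6), (3) and (5), the compensator of $M-N$ is always at most
$$M-U\le\sum_{r=1}^R(q_{\tau_{r-1}}-q_{\tau_r})\min\Big\{1,\frac B{q_{\tau_{r-1}}}\Big\}\le\int_0^T\min\Big\{1,\frac Bx\Big\}\,dx=B\ln\frac{eT}B .$$
Here rounds with $q_{\tau_{r-1}}=0$ contribute zero. Taking expectations gives (a), and the first inequality of Lemma 2 gives (b).

By (6), the compensator of $N$ is at least $U$. By the second inequality of Lemma 2, with probability at least $1-\delta$, $N\le n$ implies $U\le[n]_\delta$. If $R\le2$, part (c) is trivial. Otherwise (5), applied to round $R-1$, gives $q_{\tau_{R-2}}\ge B$. Then (4) with $k=R-2$ gives (c). □

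## 4 Applications

### 4.1 The CAL, IWAL and ORIWAL algorithms

CAL [Cohn et al., 1994] requests a label when two hypotheses consistent with the past disagree on the current point. IWAL [Beygelzimer et al., 2009] requests it with probability $\max_{f,g\in H_t}\max_y|\mathrm{loss}(f(x),y)-\mathrm{loss}(g(x),y)|$, where the version spaces $H_t$ are nested. Both are monotone.

ORIWAL [Cortes et al., 2019] uses the IWAL request rule with nested version spaces in each region, after subsampling with a coin whose bias depends only on the region. If we regard that coin as part of the example, ORIWAL is monotone too. Theorem 3 gives the following.

**Corollary 1.** *On any exchangeable stream (realizable, in the case of CAL), each of CAL, IWAL and ORIWAL can be run with any batch size $B\le T$, with unchanged output and at most $B\ln(eT/B)$ additional labels in expectation.*

Every generalization guarantee for these algorithms carries over without adjusting their slack terms. Every label bound for them carries over with this additive term.

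### 4.2 The B-IWAL and B-DHM algorithms

Theorem 2 also sharpens the guarantees for the batch algorithms of Amin et al., with no change to those algorithms. Let $L^*$ be the best loss in the class $H$, and let $\theta,\theta'$ be the disagreement coefficients defined in their paper.

Their Lemma 4 shows that B-IWAL has a polynomial labeling rate with
$$\alpha=\tfrac12,\qquad a=4\theta L^*,\qquad b=\max\Big\{1,\ 4\theta\sqrt{8\log(2T^2(T+1)|H|^2/\delta_0)}\Big\}.$$
Their bound has leading terms $8aT+32b\sqrt T$. Theorem 2 gives $aT+2b\sqrt T$, for every batch size.

Their Lemma 15 shows that B-DHM, the batch version of the algorithm of Dasgupta et al. [2008], has a rate with
$$\alpha=1,\qquad a=O(\theta'L^*),\qquad b=\tilde O(1+\theta'\,\mathrm{VCdim}(H)).$$
Theorem 2 replaces their overhead $B\log_2T$ by $O\big(B+B\ln(1/p(T))/\ln(2+B/b)\big)$. This is $O(B)$ if $a$ is bounded away from zero, or if $B/b\ge T^\gamma$ for a fixed $\gamma>0$.

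## 5 Lower Bound

We now show that $\Psi$ cannot be improved by any conversion, or by a learner designed directly for batches.

**Theorem 4.** *Fix $\varepsilon\in(0,1/10)$ and $c\ge1$. Consider any sequence of integer triples $(n,B,T)$ with $1\le n\le T$ and $1\le B<T$. Write $\Psi=\Psi(n,B\ln(T/B))$, and suppose that*
$$\frac\Psi B\to\infty,\qquad \frac{nB}{\Psi\ln T}\to\infty . \tag{7}$$
*For each triple far enough along the sequence, there are a finite class $H$ of binary classifiers and a distribution $\mathcal D$ on examples with the following properties. The stream is i.i.d. from $\mathcal D$ and is labeled by a target in $H$.*

*(a) For every target, with probability $1-o(1)$, CAL identifies the target from $T$ examples and at most $n$ labels. Moreover, $\mathrm{CAL}_B$ has a labeling rate with $S\le n$ and $\delta_0=o(1)$.*

*(b) Let the target be uniform in $H$. Take any randomized batch online learner that knows $H$ and $\mathcal D$ and reads up to $T^c$ examples. The probability that it requests at most $(1-5\varepsilon)\Psi$ labels and outputs a classifier of error at most $1/T$ is $o(1)$.*

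Condition (7) says that the number of batches grows, and that the sequential budget per batch is large compared with $\ln T$. Under (7), Theorems 1(b) and 3(c) with $\delta=1/T$ both give $(1+o(1))\Psi$ labels on these problems (see Appendix A.1). Since $\varepsilon$ is arbitrary, both theorems have the optimal leading constant.

The additive form is sharp as well. Take $B=\lceil\sqrt T\rceil$ and $n=\lceil\lambda B\ln(T/B)\rceil$ for a constant $\lambda$, so that (7) holds. Given $\gamma<1$, choose $\lambda$ large and then $\varepsilon$ small. By the first inequality in (2), every successful batch online learner then needs more than $n+\gamma B\ln(T/B)$ labels.

The construction uses nested regions, each a fraction $\rho\approx n/\Psi$ of the previous one. The location of the next region is part of a secret. About $\rho B$ labels from the current level reveal that secret, and slightly fewer reveal nothing about the location. A sequential learner therefore pays about $\rho B$ labels per level. A batch learner also collects labels from deeper levels by chance, but just too few to decode them, so it pays a full batch per level. The proof is in Appendix B.

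## 6 Conclusion

The worst-case price of batching is governed by the equation $m\ln(m/n)=B\ln(T/B)$. The upper bound holds under any time-decreasing labeling rate, and for monotone learners it holds on each problem with no change in output. The matching lower bound concerns worst-case problems, online learners, and the range (7). We leave open the exact constants outside that range and for learners with access to a pool.

## A Proofs of the Upper Bounds

### A.1 Properties of $\Psi$

The function $\Psi$ is nondecreasing in both arguments, and $\Psi(\lambda n,\lambda g)=\lambda\Psi(n,g)$. The map $m\mapsto m\ln(m/n)$ has derivative at least $1$ on $[n,\infty)$. Hence, for $\lambda\ge1$ and $g'\ge0$,
$$\Psi(\lambda n,g+g')\le\lambda\Psi(n,g)+g' . \tag{8}$$
In particular $x:=\Psi(n,g)-n\le g$. Also $g=(n+x)\ln(1+x/n)\le x+x^2/(2n)$. This proves the first half of (2).

For the second half, $y=\ln(\Psi/n)$ satisfies $ye^y=g/n$ and $\Psi=g/y$. The inequalities $e^y-1\le ye^y\le e^{2y}-1$ give $\frac12\ln(1+g/n)\le y\le\ln(1+g/n)$.

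Under (7) with $\delta=1/T$, we have $\ell=o(n)$, $\ell=o(B)$ and $B=o(\Psi)$. So (8) gives the bound $(1+o(1))\Psi$ claimed in Section 5.

### A.2 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* For real $\lambda$ and $x\in[0,1]$, convexity gives $e^{\lambda x}\le1+(e^\lambda-1)x$. Conditioning step by step yields $\mathbb E\exp(\lambda X-(e^\lambda-1)C)\le1$. So for each fixed $\lambda$, with probability at least $1-\delta$,
$$\lambda X-(e^\lambda-1)C\le\ell .$$
Let $z=\sqrt{\ell/s}$, so that $(zs+\ell)(1+1/z)=[s]_\delta$. For the first claim, take $\lambda=\ln(1+z)\ge z/(1+z)$. Then $C\le s$ implies $X\le[s]_\delta$. For the second, take $\lambda=-z$ and use $1-e^{-z}\ge z/(1+z)$. Then $X\le s$ implies $C\le[s]_\delta$. □

*Proof of Lemma 3.* Let $Z_t=Q_t\mathbf 1\{\mathbb P(Q_t=1\mid\mathcal F_{t-1})\le\eta\}$. For any fixed set of $B$ steps, the probability that $Z_t=1$ at all of them is at most $\eta^B$. A union bound gives
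$$\mathbb P\Big(\sum_tZ_t\ge B\Big)\le\binom TB\eta^B\le\Big(\frac{eT\eta}B\Big)^B=\delta .\qquad\square$$

### A.3 Proof of Theorem 1(c)

Let $Q'_t=Q_t\mathbf 1\{\mathbb P(Q_t=1\mid\mathcal F_{t-1})\le p(\sigma(t))\}$, so that $Q'_t=Q_t$ on $\mathcal E$. Let $Y_r$ be the sum of $Q'_t$ over the steps $t\le\varphi(\tau_{r-1})$ of round $r$. Call the round *short* if $Y_r=B$.

The sum $Y_r$ has at most $B/(4p(\tau_{r-1}))$ terms, each with conditional mean at most $p(\tau_{r-1})$. Hence $\mathbb E[4^{Y_r}\mid\mathcal F_{\tau_{r-1}}]\le e^{3B/4}$, and
$$\mathbb P(\text{round }r\text{ is short}\mid\mathcal F_{\tau_{r-1}})\le e^{-(\ln4-3/4)B}\le e^{-5B/8}.$$

Give a short round the weight $e^{B/8}$ and any other round the weight $1-e^{-B/2}$. Give indices beyond $R$ the weight $1$. Each weight has conditional mean at most $1$, so the running product is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. Assume this event and $\mathcal E$.

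A round $r<R$ that is not short has $\tau_r>\varphi(\tau_{r-1})$. Since $\varphi$ is increasing and $\tau_{R-1}<T$, there are at most $R^*-1$ such rounds. If $k$ of the first $R-1$ rounds are short, then $R\le R^*+k$ and
$$\frac{Bk}8\le\ell-(R^*-1)\ln(1-e^{-B/2})\le\ell+\frac{R^*-1}{e^{B/2}-1}.\qquad\square$$

### A.4 Proof of Theorem 2

The bounds on $S$ follow by comparison with an integral. Let $p_0(t)=\min\{1,bt^{-\alpha}\}$, and define $t_0=0$ and $t_{j+1}=B/p_0(t_j)$.

Suppose that $t_0<\dots<t_k$ for some $k\ge0$. Let $\tilde p$ equal $p(t_j)$ on $[t_j,t_{j+1})$ for $j<k$, and equal $p$ on $[t_k,\infty)$. Then $\tilde p$ is a labeling rate.

The interval $[t_j,t_{j+1})$ contains at most $t_{j+1}+1$ integers, and $\tilde p-p\le p_0(t_j)$ on it. Thus $S(\tilde p)\le S+2kB$. In $V(\tilde p)$, at most $k$ terms have one of $t_1,\dots,t_k$ in $(t-1,t]$, and each is at most $1$. Every other nonzero term has $t-1\ge t_k$. Thus
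$$V(\tilde p)\le k+\Delta_k,\qquad\text{where}\quad\Delta_k=\max\Big\{0,\ \ln\frac{p(t_k)}{p(T)}\Big\}.$$
Since $[S+x]_\delta\le S+2\sqrt{S\ell}+2\ell+2x$ for $x\ge0$, Theorem 1(a) gives
$$M\le S+2\sqrt{S\ell}+2\ell+B(5k+\Delta_k).$$
It remains to choose $k$ with $k+\Delta_k=O_\alpha(\Gamma)$. The choice $k=0$ always gives $\Delta_0=\ln(1/p(T))$.

*Case $\alpha=1$.* If $B<2b$, take $k=0$. Otherwise $t_j=b(B/b)^j$ for $j\ge1$, and we take
$$k=\Big\lceil\frac{\ln(1/p(T))}{\ln(B/b)}\Big\rceil .$$
Then $p_0(t_k)=(b/B)^k\le p(T)$. Since also $\min\{1,a\}\le p(T)$, we get $p(t_k)\le2p(T)$ and $\Delta_k\le\ln2$. Finally, $\ln(B/b)\ge\frac12\ln(2+B/b)$, so $k=O(\Gamma)$.

*Case $\alpha<1$.* The choice $k=0$ gives the first term of the minimum. For the second term, let $\beta=b^{1/\alpha}\ge1$ and
$$\Lambda=\frac\alpha{1-\alpha}\max\Big\{0,\ \ln\frac{ebT^{1-\alpha}}B\Big\}.$$
If $B\le e\beta$, then $\Delta_0\le\max\{0,\alpha\ln(T/\beta)\}\le\Lambda$, because $(T/\beta)^{1-\alpha}=bT^{1-\alpha}/\beta$.

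If $B>e\beta$, then $t_j=\beta(B/\beta)^{(1-\alpha^j)/(1-\alpha)}$ for $j\ge1$. Take $k=\lceil\ln\ln(B/\beta)/\ln(1/\alpha)\rceil$, which gives $t_k^{1-\alpha}\ge B/(eb)$. When $t_k\le T$ we have $p(t_k)/p(T)\le(T/t_k)^\alpha$, and otherwise $\Delta_k=0$. So $\Delta_k\le\Lambda$, while $k=O_\alpha(1+\ln\ln(e+B))$. □

## B Proof of the Lower Bound

All limits are taken along the sequence of triples, and inequalities are asserted for all sufficiently late triples. Implied constants depend only on $\varepsilon$ and $c$. Put
$$\rho_0=n/\Psi,\qquad L_0=\Psi/B,\qquad\mu=\rho_0B .$$
Then $\mu L_0=n$, and the definition of $\Psi$ gives $\rho_0^{L_0}=B/T$. Condition (7) says that $L_0\to\infty$ and $\mu/\ln T\to\infty$. In particular $n,B,T\to\infty$.

### B.1 The Case $\rho_0\ge1-\varepsilon$

Let $H$ be the class of linear functions on $\mathbb F_2^d$, where $d=\lfloor(1-\varepsilon)n\rfloor$, and let $\mathcal D$ be uniform. With probability at least $1-2^{d-n+1}$, only the target is consistent with the first $n-1$ examples. This proves (a), with $p(t)=1$ for $t<n-1$ and $p(t)=1/T$ afterwards.

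For (b), note that $(1-5\varepsilon)\Psi\le(1-2\varepsilon)n$. Fix the unlabeled stream and the learner's randomness. The learner is then a binary decision tree, with at most $2^{(1-2\varepsilon)n}$ leaves within the label budget. Distinct targets are at distance $1/2$, so each leaf has error at most $1/T$ for at most one target. The success probability is at most $2^{(1-2\varepsilon)n-d}=o(1)$.

### B.2 The Construction for $\rho_0<1-\varepsilon$

Let $w=\lceil\sqrt{\mu\ln T}\rceil$, so that $\ln T=o(w)$ and $w=o(\mu)$. Let $\rho$ be $\rho_0$ rounded up to a multiple of $2^{-w}$. Then $\rho B\le\mu+1$ and $1-\rho\ge\varepsilon/2$. Set
$$K=\lceil(1+\varepsilon)\mu\rceil,\qquad d=K+3w,\qquad L=\lfloor(1-3\varepsilon)L_0\rfloor,\qquad R_0=\lfloor(1-4\varepsilon)L_0\rfloor .$$
Note that $L\le L_0\le(\ln T)/\varepsilon$ and $L-R_0\to\infty$.

Identify the field $\mathbb F$ of order $2^w$ with $\{0,1\}^w$, and fix $J\subset\mathbb F$ with $|J|=\rho2^w$. An example is a uniformly random tuple
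$$x=\big(z,(c_j,v_j,e_j)_{j\le L}\big),\qquad z,c_j\in\mathbb F,\quad v_j\in\mathbb F_2^d,\quad e_j\in\mathbb F_2 .$$
We call $z$ its *tag*.

Hypotheses are indexed by $s=(s_1,\dots,s_L)\in(\mathbb F_2^d)^L$. The first $2w$ bits of $s_j$ form its *key* $(\kappa_j,\kappa'_j)\in\mathbb F^2$. For $j<L$, the example *passes gate $j$* if
$$\kappa_jz+\kappa'_j+c_j\in J .$$
No example passes gate $L$. The *level* of $x$ is the first gate $j$ that it fails, and its label is
$$h_s(x)=\langle s_j,v_j\rangle+e_j .$$

Let $D_j$ be the set of examples of level at least $j$. It depends only on the first $j-1$ keys. Since the $c_i$ are independent and uniform, $\mathcal D(D_j)=\rho^{j-1}$ for every $s$. In particular,
$$\mathcal D(D_L)\ge\rho_0^{L_0}=B/T . \tag{9}$$
Distinct indices give distinct classifiers. Indeed, if $s$ and $s'$ first differ at $j$, the fair-bit argument in Lemma 4 below shows that they disagree on half of the examples that have level $j$ under $s'$.

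### B.3 The Sequential Learner

Let $t_0=0$ and $t_j=(1+2\varepsilon)\mu\rho^{1-j}/(1-\rho)$ for $1\le j\le L$. Since $\mu\le B$,
$$t_L=O(B\rho_0^{-L})=O(T\rho_0^{L_0-L})=O\big(T(1-\varepsilon)^{3\varepsilon L_0}\big)=o(T).$$

**Lemma 4.** *Fix a target $s$. With probability $1-o(1)$, for all $j\le L$, every $s'$ consistent with the first $\lfloor t_j\rfloor$ labeled examples satisfies $s'_i=s_i$ for all $i\le j$.*

*Proof.* Fix $j$ and a candidate key for gate $j$. Among the first $\lfloor t_j\rfloor$ examples, count those that lie in $D_j$ and fail gate $j$ under that key. The count is binomial with mean at least $(1+2\varepsilon)\mu-1$, while $d+w=(1+\varepsilon+o(1))\mu$. By Chernoff's bound and a union bound, all these counts are at least $d+w$, except with probability $L2^{2w}e^{-\Omega(\mu)}=o(1)$.

Now fix $j$ and $s'_j\ne s_j$. Condition on all coordinates of the stream except the pairs $(v_j,e_j)$. This determines the examples counted for the key of $s'_j$. On each of them, any hypothesis beginning with $(s_1,\dots,s_{j-1},s'_j)$ predicts $\langle s'_j,v_j\rangle+e_j$. There are two possibilities.

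- If the true level is $j$, the prediction differs from the label by $\langle s'_j-s_j,v_j\rangle$, which is a fair bit.
- If the true level exceeds $j$, the label is fixed by the conditioning, and $e_j$ makes the prediction a fair bit.

These bits are independent across examples. When the count is at least $d+w$, the candidate $s'_j$ therefore survives with probability at most $2^{-d-w}$. A union bound over $j$ and $s'_j$ costs $L2^{-w}=o(1)$. Induction on $j$ completes the proof. □

*Proof of Theorem 4(a).* Define $p(t)=\rho^{j-1}$ on $[t_{j-1},t_j)$ for $j\le L$, and $p(t)=1/T$ for $t\ge t_L$. By (9), $p$ is nonincreasing.

CAL skips only examples on which its whole version space agrees with the target. Its version space after $t$ steps is thus the set of hypotheses consistent with all of the first $t$ labeled examples. The same holds for $\mathrm{CAL}_B$ at round boundaries.

On the event of Lemma 4, this version space agrees outside $D_j$ when $t\in[t_{j-1},t_j)$, and it contains only the target when $t\ge t_L$. Hence CAL identifies the target, and $p$ is a labeling rate for $\mathrm{CAL}_B$ with $\delta_0=o(1)$. Moreover,
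$$S\le1+\int_0^Tp(t)\,dt\le2+t_1+(L-1)(1+2\varepsilon)\mu\le(1-\varepsilon)n .$$
The last step uses $t_1=O(\mu)=o(n)$ and $(1-3\varepsilon)(1+2\varepsilon)=1-\varepsilon-6\varepsilon^2$.

On the same event, the compensator of the number of labels of sequential CAL is at most $S$. By Lemma 2 with $\delta=1/n$, that number is at most $[(1-\varepsilon)n]_\delta\le n$ with probability $1-o(1)$. □

### B.4 The Batch Learner

Fix the learner's randomness, and stop it with an arbitrary output if it attempts more than $R_0B$ requests. Since $(1-5\varepsilon)\Psi\le R_0B$, it suffices to show that this learner succeeds with probability $o(1)$. All its requests fall in the first $R_0$ rounds. We append empty rounds so that there are $L$ in total.

Let $E_j$ be the set of requests of level $j$ made before round $j$. Say that $E_j$ is *free* if its vectors $v_j$, together with the first $2w$ unit vectors of $\mathbb F_2^d$, are linearly independent. A run is *good* if, for every $j$, the set $E_j$ is free and $|E_j|\le K$.

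We compare the real experiment with a simulation that chooses the target gradually. The simulation first draws the unlabeled stream and $L$ independent uniform keys, which determine all levels. Then, for $r=1,\dots,L$:

1. The learner makes its requests for round $r$.
2. If $E_r$ is free, draw $s_r$ uniformly among the vectors that have the $r$-th key and reproduce the answers already given on $E_r$. Otherwise, draw it uniformly among the vectors with that key.
3. Answer each request of round $r$ that has level $j\le r$ by $\langle s_j,v_j\rangle+e_j$. Answer the others by independent fair bits.

Steps 2 and 3 of round $r$ use only the first $r$ keys.

**Lemma 5.** *The simulated run is good with probability $1-o(1)$.*

*Proof.* We first bound the sizes. The tags in the stream are distinct except with probability $T^{2c}2^{-w}=o(1)$. Condition on a stream with distinct tags.

Fix $j$. For $r\le\min\{j-1,R_0\}$, let $C_r$ count the requests of level $j$ in round $r$, so that $|E_j|=\sum_rC_r$. Let $\mathcal H_r$ consist of the first $r-1$ keys and the draws made in steps 2 and 3 before round $r$. It determines the requests of round $r$ and which of them lie in $D_r$. It is independent of keys $r,\dots,L$.

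For $z\ne z'$ and a uniform key, the pair $(\kappa z+\kappa',\kappa z'+\kappa')$ is uniform on $\mathbb F^2$. Given $\mathcal H_r$, the levels of the round-$r$ requests in $D_r$ are therefore pairwise independent. Each equals $j$ with probability $(1-\rho)\rho^{j-r}$ if $j<L$, and with probability $\rho^{L-r}$ if $j=L$. Requests outside $D_r$ cannot have level $j$.

Since $L-R_0\to\infty$, we have $\rho^{L-R_0-1}\le1-\rho$. So in both cases the probability is at most $(1-\rho)\rho^{i(r)}$, where
$$i(r)=\min\{j,R_0+1\}-r .$$
The $i(r)$ are distinct positive integers. Consequently
$$\sum_r\mathbb E[C_r\mid\mathcal H_r]\le B(1-\rho)\sum_{i\ge1}\rho^i=\rho B\le\mu+1,\qquad \operatorname{Var}(C_r\mid\mathcal H_r)\le B\rho^{i(r)} .$$
By Minkowski's inequality, $\sum_r(C_r-\mathbb E[C_r\mid\mathcal H_r])$ has $L^2$ norm at most $\sqrt{\rho B}/(1-\sqrt\rho)=O(\sqrt\mu)$. Chebyshev's inequality gives $\mathbb P(|E_j|>K)=O(1/\mu)$. The union bound over $j$ is $O(L/\mu)=o(1)$.

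We now bound the probability of a linear dependence, without conditioning on the stream. Fix $t$ and $j$. Which of $x_1,\dots,x_{t-1}$ belong to $E_j$ is determined by those examples, the keys, and the simulation's own randomness. All of these are independent of $x_t$, because the learner decides online.

If at most $K$ of those examples belong to $E_j$, their vectors $v_j$ and the first $2w$ unit vectors span a space of dimension at most $K+2w=d-w$. The vector $v_j$ of $x_t$ falls in that space with probability at most $2^{-w}$. By a union bound over $t$ and $j$, the probability that some $E_j$ has size at most $K$ but is not free is at most $LT^c2^{-w}=o(1)$. □

**Lemma 6.** *For every unlabeled stream $\mathbf x$ and index $s$, the probability of obtaining $(\mathbf x,s)$ together with a good run is the same in the real experiment and in the simulation.*

*Proof.* In a good simulated run, every answer agrees with the final $h_s$, so the run is the real run on $(\mathbf x,s)$. If that real run is not good, both probabilities are therefore zero.

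If it is good, its real probability is $\mathbb P(\mathbf x)2^{-dL}$. The simulation reproduces it exactly when it draws $\mathbf x$, the keys of $s$, the correct fair bits on each $E_j$, and each $s_j$. Since $E_j$ is free, step 2 chooses among $2^{d-2w-|E_j|}$ vectors. The probability is thus
$$\mathbb P(\mathbf x)\prod_{j=1}^L2^{-2w}\,2^{-|E_j|}\,2^{-(d-2w-|E_j|)}=\mathbb P(\mathbf x)\,2^{-dL}.\qquad\square$$

*Proof of Theorem 4(b).* In the simulation, condition on everything drawn before $s_L$. Since $R_0<L$, this determines the learner's output and whether the run is good. In a good run, $s_L$ is uniform over at least $2^{d-2w-K}=2^w$ vectors.

By (9), the classifiers given by two different values of $s_L$ are at distance $\mathcal D(D_L)/2\ge B/(2T)>2/T$. The output therefore has error at most $1/T$ for at most one of them. So the simulated run is both good and successful with probability at most $2^{-w}$.

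By Lemma 6, the same bound holds in the real experiment, and a run is good with the same probability in both. By Lemma 5, the real learner succeeds with probability at most $2^{-w}+o(1)=o(1)$. All the estimates are uniform over deterministic learners, so averaging over the learner's randomness completes the proof. □
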